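# Dimension-Free Non-Convex Learning with Near-Optimal Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known dimension-free methods for finding an $\epsilon$-stationary point of a smooth non-convex risk use order $\epsilon^{-3}$ labeled examples, although $\epsilon^{-2}$ suffice to estimate one gradient. Reusing examples could close this gap, but existing tools for adaptive reuse I) lose a factor $1/\epsilon$ when the queries are numerous, and II) pay for the dimension when the queries are vectors. We remove both losses whenever the data distribution has density at most $W$ with respect to a known reference distribution. Our mechanism answers $k$ adaptive vector-valued queries, in any dimension, from $\tilde O(\sqrt{1+\log W}\,\log k/\epsilon^2)$ samples. For finite label sets and bounded gradients, it finds an $\epsilon$-stationary point in polynomial time from $\tilde O(\epsilon^{-2})$ labels and polynomially many unlabeled examples. This label complexity is optimal up to logarithmic factors.

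## 1 Introduction

Non-convex models are usually trained by gradient methods, whose standard guarantee is a point with population gradient $\|\nabla F(\theta)\|\le\epsilon$. In many applications the limiting resource is the number of labels. For example, a clinic may store many scans but afford few expert diagnoses, and a policy may be cheap to roll out but expensive to rate. Stochastic gradient descent uses $O(\epsilon^{-4})$ labeled examples [1], and variance reduction uses $O(\epsilon^{-3})$ [2]. These rates are optimal for the number of stochastic gradient evaluations [3]. However, a learner may evaluate many gradients on one example, and the statistical cost of a single gradient is only $\epsilon^{-2}$. We ask whether a learner with unlabeled data can run the entire optimization at that cost. Two obstacles stand in the way.

Firstly, reused examples are overfitted, because later iterates depend on them. The best known bounds for $k$ adaptive scalar queries on a domain $\mathcal Z$ are $\tilde O(\sqrt k/\epsilon^2)$ and $\tilde O(\sqrt{\log|\mathcal Z|}\log k/\epsilon^3)$ [7]. Gradient descent asks about $\epsilon^{-2}$ queries, so both bounds lead back to $\epsilon^{-3}$. We let the first block of data be overfitted and use further blocks to learn corrections of geometrically decreasing size. This gives the rate $\epsilon^{-2}$ with a logarithmic dependence on $k$.

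Secondly, gradients are vectors, and treating their coordinates separately makes the sample size grow with the number of parameters. We show that a few random projections are enough to certify a whole gradient.

**Contributions.** We introduce *Telescoping Multiplicative Weights* (TeleMW, Section 3) and prove three results (Section 4).

- (a) With unlabeled data, $k$ adaptive vector-valued queries need no more labels than $k$ non-adaptive scalar queries, up to logarithmic factors.
- (b) The label complexity of finding an $\epsilon$-stationary point is $\tilde\Theta(\epsilon^{-2})$ in every dimension.
- (c) On a finite domain no unlabeled data is needed. We improve the second bound of [7] by a factor $1/\epsilon$, up to logarithms, and extend it to vectors.

## 2 Background

**Stationary points.** Foster et al. [4] distinguish sample complexity from oracle complexity and prove a $\tilde\Theta(\epsilon^{-2})$ rate for convex risks. For smooth non-convex losses in dimension $d$, uniform convergence of gradients gives $\tilde O(d/\epsilon^2)$ [5]. We know of no earlier dimension-free bound below $\epsilon^{-3}$ for general smooth losses, with or without unlabeled data.

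**Adaptive data analysis** studies queries that depend on earlier answers [6, 7]. Some restriction on the domain is necessary for our results. Without one, scalar queries need $\Omega(\sqrt k)$ samples [9], and $\epsilon^{-2}$ gradient queries from a general analyst need $\Omega(\epsilon^{-3})$ samples [10]. On finite domains, Lyu and Talwar [8] show that the $\epsilon^{-3}$ bound is tight for mechanisms whose answers must also be close to the empirical means. Our answers are only required to be close to the population means.

**Multiplicative weights.** Updating a public hypothesis only when it answers a query badly is the idea of Hardt and Rothblum [11]. We use the signed update of Kivinen and Warmuth [12]. Bounding overfitting by counting sparse transcripts comes from [13, 14], and singling out the worst query is the monitor argument of [7].

**Variance reduction** by telescoping differences underlies multilevel Monte Carlo [15] and SVRG [16]. Our new step is to telescope across independent blocks of equal size, so that the amount of overfitting shrinks from level to level. In policy optimization, variance reduction with importance weights uses $O(\epsilon^{-3})$ trajectories [17, 18].

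## 3 Sample reuse by telescoping

### 3.1 Problem statement

A mechanism receives $n$ independent samples from an unknown distribution $P$ on $\mathcal Z$. In round $t=1,\dots,k$, an analyst submits a measurable query $q_t:\mathcal Z\to\mathbb R^d$ with $\|q_t(z)\|\le1$ for all $z$, and receives an answer $a_t$. The analyst may know $P$. Each query is a function of the earlier answers and an independent random seed. The mechanism can evaluate a query anywhere on $\mathcal Z$.

**Definition 1 (Accuracy).** A mechanism is $(\epsilon,\delta)$-accurate if, for every analyst, with probability at least $1-\delta$ it answers all queries and $\max_t\|a_t-\mathbb E_Pq_t\|\le\epsilon$.

**Assumption 2 (Reference distribution).** The mechanism knows a distribution $Q$ and a number $W\ge1$ such that $dP/dQ\le W$.

On a finite domain, the uniform distribution gives $W=|\mathcal Z|$. If $\mathcal Z=\mathcal X\times\mathcal Y$ and the feature marginal is known, pairing it with a uniform label gives $W=|\mathcal Y|$. Theorem 4 replaces the known marginal by unlabeled examples.

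**Notations.** We write $\mu f=\int f\,d\mu$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{clip}$ projects onto $[-1,1]$. For $\epsilon,\delta\in(0,1/2]$, let
$$\kappa_0=1+\log(2W),\qquad \Gamma=\log\frac{k\kappa_0}{\epsilon\delta},\qquad \lambda_0=\log\frac{\kappa_0\log(2k)}{\epsilon\delta}.$$
The notation $O$ hides absolute constants. The notation $\tilde O$ also hides logarithms of $\kappa_0$ and of the accuracy, query, label and smoothness parameters. Neither hides a dependence on $d$.

### 3.2 Technical challenges

*Overfitting.* A multiplicative weights learner makes about $\kappa_0/\epsilon^2$ updates, each of which reveals $\log k$ bits. This can bias a block of size $\kappa_0\log k/\epsilon^2$ by a constant. However, learning a bias of size $\rho$ takes only about $\kappa_0\rho^2/\epsilon^2$ updates. With a suitable block size, those updates bias the next block by only $\rho/2$.

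*Accumulation of errors.* If each learner tracked the changing output of the next one, the error could double at every level. We give each learner a fixed target, namely the difference of two empirical measures, so that the errors only add.

*Dimension.* The direction of a vector residual takes many bits to describe. We update only along random directions that are independent of the data, so an update reveals just a time and a sign.

### 3.3 Algorithm description

Let $\kappa\ge\kappa_0$ be a parameter, and set
$$B=\sqrt{2\log(200/\epsilon)},\qquad \alpha=\frac{\epsilon}{4B},\qquad L=\lceil\log_2(4/\alpha)\rceil,\qquad \tau=\frac{\alpha}{4L}.$$
Split the sample into $L$ blocks of size $m$, with empirical measures $S_1,\dots,S_L$. Put $S_0=0$ and $D_\ell=S_{\ell+1}-S_\ell$, so that $\sum_{\ell=0}^{L-1}D_\ell=S_L$.

For bounded $f:\mathcal Z\to\mathbb R$, define
$$\Lambda(f)=\log Q(\cosh f),\qquad \nu_fh=\frac{Q(h\sinh f)}{Q(\cosh f)}.$$
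Level $\ell\in\{0,\dots,L-1\}$ keeps a function $f_\ell$ and approximates $D_\ell$ by the signed measure $\rho_\ell\nu_{f_\ell}$. Its scale and its update budget are
$$\rho_\ell=2^{1-\ell},\qquad M_\ell=\lfloor2\kappa\rho_\ell^2/\tau^2\rfloor+1.$$
The current hypothesis is $\mu=\sum_\ell\rho_\ell\nu_{f_\ell}$. Finally, let
$$M=\sum_\ell M_\ell,\qquad R=\lceil\log_2(2(k+M)/\delta)\rceil,\qquad K=(k+M)R.$$

**Algorithm 1: TeleMW**

1. Set $f_0=\dots=f_{L-1}=0$. For each query $q_t$, perform lines 2–4.
2. Draw a fresh $\sigma\sim N(0,I_d)$ and call Update$(u_\sigma)$, where $u_\sigma(z)=\operatorname{clip}(\langle\sigma,q_t(z)\rangle/B)$.
3. Repeat line 2 until $R$ consecutive calls for $q_t$ make no update.
4. Answer $a_t=\mu q_t$.

**Algorithm 1.1: Update$(u)$**

1. For each level $\ell=0,\dots,L-1$, perform lines 2–3.
2. For $s=+1$ and then $s=-1$, test $\zeta=s(D_\ell u-\rho_\ell\nu_{f_\ell}u)$. The test *fires* if $\zeta>\tau$.
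3. As soon as a test fires, update $f_\ell\leftarrow f_\ell+s\tau u/\rho_\ell$. Abort the run if this is the $M_\ell$-th update of level $\ell$ overall. Otherwise return to line 2.

The answers depend on the data only through the tests. In particular, block $j$ is read only by the tests of levels $j-1$ and $j$.

## 4 Theoretical results

**Theorem 3 (Accuracy of TeleMW).** Suppose that Assumption 2 holds.

(i) With $\kappa=\kappa_0$, TeleMW is $(\epsilon,\delta)$-accurate with
$$n=O\!\left(\frac{\kappa_0\,\Gamma\log^4(1/\epsilon)}{\epsilon^2}\right).$$

(ii) With the noisy tests of Appendix B, it is $(\epsilon,\delta)$-accurate with
$$n=O\!\left(\frac{\sqrt{\kappa_0}\,\lambda_0\Gamma\log^4(1/\epsilon)}{\epsilon^2}\right).$$

Both statements hold even if the analyst sees $f_0,\dots,f_{L-1}$ after every round.

**Theorem 4 (Unlabeled data).** Let $P$ be any unknown distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. There is an $(\epsilon,\delta)$-accurate mechanism that draws $\tilde O(k/\epsilon^4)$ unlabeled examples and reads at most $n$ of their labels, where $n$ is as in Theorem 3(i) with $W=|\mathcal Y|$. The examples to be labeled are chosen at random in advance. The number of arithmetic operations and query evaluations is polynomial in $k,d,|\mathcal Y|,1/\epsilon$ and $\log(1/\delta)$.

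For binary labels and constant $\delta$, Theorem 4 uses $O(\log(k/\epsilon)\log^4(1/\epsilon)/\epsilon^2)$ labels. Even non-adaptive queries need $\Omega(\log k/\epsilon^2)$ for small $\epsilon$. Indeed, on $\lfloor\log_2k\rfloor$ equally likely features, the queries $c(x)y$ with $c(x)\in\{\pm1\}$ determine $\mathbb E[y\mid x]$ in $L^1$, and Assouad's lemma applies.

We now turn to optimization.

**Assumption 5 (Smooth risk).** The risk $F:\mathbb R^d\to\mathbb R$ has a $\beta$-Lipschitz gradient, and $F(\theta_0)-\inf F\le\Delta$. Moreover, $\nabla F(\theta)=Pg(\theta,\cdot)$ for a known function $g$ with $\|g(\theta,z)\|\le G$ for all $\theta$ and $z$.

**Corollary 6 (Stationary points).** Suppose that Assumption 5 holds and $\epsilon\le G$. Consider the task of finding $\theta$ with $\|\nabla F(\theta)\|\le\epsilon$, with probability at least $1-\delta$.

(i) For a finite label set, $\tilde O(G^2/\epsilon^2)$ labels and $\tilde O((1+\beta\Delta/\epsilon^2)G^4/\epsilon^4)$ unlabeled examples suffice, in polynomial time.

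(ii) Under Assumption 2, $\tilde O(G^2\sqrt{\kappa_0}/\epsilon^2)$ samples suffice.

(iii) If $\epsilon\le G/8$, $2\epsilon^2\le\beta\Delta$ and $\delta\le1/3$, then $G^2/(288\epsilon^2)$ labels are necessary in the worst case. This holds even for binary labels and a known feature marginal.

**Table 1.** Labeled examples used to reach $\|\nabla F\|\le\epsilon$, for constant $G,\beta,\Delta$.

| Setting | Method | Complexity |
|---|---|---|
| Smooth risk | SGD [1] | $O(\epsilon^{-4})$ |
| Smooth losses | SPIDER [2] | $O(\epsilon^{-3})$ |
| Smooth losses | Uniform convergence [5] | $\tilde O(d\,\epsilon^{-2})$ |
| Smooth risk, $b$-bit examples | **TeleMW** | $\tilde O(\sqrt b\,\epsilon^{-2})$ |
| Smooth risk, unlabeled data | **TeleMW** | $\tilde\Theta(\epsilon^{-2})$ |

The smoothness $\beta$ and the gap $\Delta$ enter our label bound only through a logarithm. The lower bounds of [3] do not apply, because TeleMW evaluates many more gradients than it reads labels.

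The same result covers policy optimization in an unknown Markov decision process with horizon $H$ and returns in $[0,1]$. Let trajectories $x$ be drawn from a behavior policy $\pi_0$ with full support. Write $\omega_\theta(x)=\prod_h\pi_\theta(a_h|s_h)/\pi_0(a_h|s_h)$ for the importance weight.

**Corollary 7 (Policy optimization).** Suppose that the expected return has a $\beta$-Lipschitz gradient, that $\|\nabla_\theta\omega_\theta(x)\|\le G$ for all $\theta$ and $x$, and that $\epsilon\le G$. With probability at least $1-\delta$, an $\epsilon$-stationary policy can be found from either of the following:

(i) $\tilde O(G^2/\epsilon^2)$ observed returns and polynomially many reward-free trajectories;

(ii) $\tilde O(G^2\sqrt{H\log(2|\mathcal S||\mathcal A|)}/\epsilon^2)$ trajectories in total, if the state and action spaces $\mathcal S,\mathcal A$ are finite.

The condition on $\omega_\theta$ holds when the importance weights and the score functions are bounded. Bounded weights are a stronger requirement than those behind the $\epsilon^{-3}$ bounds of [17, 18].

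## 5 Conclusion and future work

With unlabeled data, a whole run of gradient descent costs about as many labels as one gradient estimate, however many parameters the model has. Our analysis uses bounded gradients, and extending it to bounded variance is open. The finite-domain mechanism takes time linear in $|\mathcal Z|$, so its guarantee is mainly statistical. We have not determined the optimal dependence on $W$, or whether the factors of $\log(1/\epsilon)$ can be removed.

## A Proof of Theorem 3(i)

Since $\alpha/8<2^{-L}\le\alpha/4$, every level has $\rho_\ell>\tau$. Hence $M_\ell\le3\kappa\rho_\ell^2/\tau^2=12\kappa4^{-\ell}/\tau^2$. With the conventions $M_L=0$ and $f_L=0$,
$$M_{j-1}+M_j\le60\kappa4^{-j}/\tau^2\qquad(1\le j\le L).\tag{1}$$

Divide the calls to Update into *streaks*. A streak begins with a new query, or just after a call that made an update. There are at most $k+M$ streaks, each of at most $R$ calls. So there are at most $K$ calls.

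The *error* of a completed call Update$(u)$ is $|\mu u-Pu|$, where $\mu$ is the hypothesis at the end of that call. Let $u^*$ be the input of the first call with the largest error, or $0$ if no call is completed. Define
$$\bar f_\ell=\frac{f_\ell}{\kappa+\Lambda(f_\ell)},$$
using the value of $f_\ell$ when the run finishes or aborts. The *witnesses* of block $j$ are $\bar f_{j-1}$, $\bar f_j$ and $u^*$. Let $\mathcal G$ be the event that both of the following hold:

- (a) Every test that fires has $\zeta\ge\tau$, and every other test has $\zeta\le2\tau$.
- (b) For each $1\le j\le L$, every witness $w$ of block $j$ satisfies $|S_jw-Pw|\le2^{-j}$.

The next two claims hold for any $\kappa\ge\kappa_0$, with exact or noisy tests.

**Claim A.1.** On $\mathcal G$, the run does not abort and every call has error at most $\alpha$.

*Proof.* Let $\Psi_\ell(f)=D_\ell f-\rho_\ell\Lambda(f)$, so that $\Psi_\ell(0)=0$. By Lemma 8 and (a), each update of level $\ell$ increases $\Psi_\ell(f_\ell)$ by at least
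$$\frac{\tau\zeta}{\rho_\ell}-\frac{\rho_\ell}{2}\Big(\frac{\tau}{\rho_\ell}\Big)^2\ge\frac{\tau^2}{2\rho_\ell}.$$
If level $\ell$ aborts, its final function therefore satisfies
$$\Psi_\ell(f_\ell)\ge M_\ell\tau^2/(2\rho_\ell)>\kappa\rho_\ell.$$

On the other hand, $|S_\ell\bar f_\ell-P\bar f_\ell|\le2^{-\ell}$. This follows from (b) for $\ell\ge1$, and from Lemma 9 for $\ell=0$. Applying (b) to block $\ell+1$ as well gives
$$D_\ell\bar f_\ell\le2^{-\ell}+2^{-\ell-1}\le\rho_\ell.$$
Multiplying by $\kappa+\Lambda(f_\ell)$ yields $\Psi_\ell(f_\ell)\le\kappa\rho_\ell$. So no level aborts.

At the end of a call Update$(u)$, neither of the last two tests of each level has fired. By (a),
$$|S_Lu-\mu u|\le\sum_\ell|D_\ell u-\rho_\ell\nu_{f_\ell}u|\le2L\tau=\alpha/2.$$
By (b), $|S_Lu^*-Pu^*|\le2^{-L}\le\alpha/4$. Thus the largest error is at most $\alpha$. ∎

**Claim A.2.** If $\Pr(\mathcal G)\ge1-\delta/2$, then TeleMW is $(\epsilon,\delta)$-accurate.

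*Proof.* Condition on the history at the start of a streak, with query $q$ and hypothesis $\mu$. Suppose that $v=\mu q-Pq$ has $\|v\|>\epsilon$. Call $\sigma$ *revealing* if $|\mu u_\sigma-Pu_\sigma|>\alpha$. We have
$$B(\mu-P)u_\sigma=\langle\sigma,v\rangle-E_\sigma,\qquad E_\sigma=(\mu-P)\big(\langle\sigma,q\rangle-Bu_\sigma\big).$$

Let $\gamma\sim N(0,1)$. The first term satisfies
$$\Pr(|\langle\sigma,v\rangle|\le\epsilon/2)\le\Pr(|\gamma|\le1/2)\le0.4.$$
By Lemma 8, the measure $|\mu-P|$ has mass at most $1+\sum_\ell\rho_\ell\le5$. Each $\langle\sigma,q(z)\rangle$ is a centered Gaussian of variance at most one, so
$$\mathbb E|E_\sigma|\le5\,\mathbb E(|\gamma|-B)_+\le5e^{-B^2/2}=\epsilon/40.$$
Markov's inequality gives $\Pr(|E_\sigma|\ge\epsilon/4)\le0.1$. As $B\alpha=\epsilon/4$, the vector $\sigma$ is revealing with probability at least $1/2$.

We may draw the $R$ vectors of each streak when it starts. The probability that some streak has $\|v\|>\epsilon$ and no revealing vector is at most $(k+M)2^{-R}\le\delta/2$. Suppose that this does not happen and that $\mathcal G$ holds.

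An answer is given only after a streak of $R$ calls in which $\mu$ did not change. If that answer had error above $\epsilon$, one of these calls would have error above $\alpha$. This contradicts Claim A.1. ∎

**Claim A.3.** With exact tests, $\Pr(\mathcal G)\ge1-\delta/2$ whenever
$$m\ge480\kappa\tau^{-2}\log(2K+1)+512\alpha^{-2}\log(12L/\delta).$$

*Proof.* Condition (a) holds by definition. For (b), fix $j$. Condition on the other blocks, the analyst's seed and all Gaussian vectors.

The *record* of a level lists the call number and the sign of each of its updates. Level $\ell$ has at most $(2K+1)^{M_\ell}$ possible records. We give the nonexistent level $L$ the empty record.

For each pair of possible records for levels $j-1$ and $j$, define a *replay* of the interaction. In the replay, these two levels perform the listed updates instead of running tests. Everything else, including the abort rule, is unchanged. A replay never reads block $j$, so its three witnesses are fixed functions under our conditioning. Each satisfies $Pe^{|w|}\le e$, by Lemma 9 and $|u^*|\le1$.

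The real run coincides with the replay of its own records. By Lemma 10 and a union bound over all replays, (b) fails for block $j$ with probability at most
$$6(2K+1)^{M_{j-1}+M_j}\exp(-m4^{-j}/8).$$
By (1) and $4^{-j}\ge\alpha^2/64$, this is at most $\delta/(2L)$. Summing over $j$ proves the claim. ∎

Finally, take $\kappa=\kappa_0$. Then $L$ and $B^2$ are $O(\log(1/\epsilon))$, and $\log(2K+1)=O(\Gamma)$. Hence $n=Lm=O(\kappa_0\Gamma L^3B^2/\epsilon^2)$ suffices, which proves Theorem 3(i). ∎

## B Proof of Theorem 3(ii)

Let $C_1$ be a large absolute constant, and let $C_2$ be a large absolute constant chosen after $C_1$. Set $\lambda=C_2\lambda_0$ and $\kappa=\kappa_0+\lambda$, and put
$$T=3(LK+M),\qquad b=\frac{\tau}{8\log(4T/\delta)},\qquad m=\Big\lceil\frac{C_1\sqrt{\kappa\lambda}}{b\tau}\Big\rceil.$$
Each level now keeps a hidden threshold $3\tau/2+\mathrm{Lap}(b)$, which is redrawn after each of its updates. A test fires if $\zeta$ plus fresh $\mathrm{Lap}(2b)$ noise reaches the threshold. By Claim A.2, it suffices to show that $\Pr(\mathcal G)\ge1-\delta/2$.

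**Condition (a).** Level $\ell$ performs at most $2(K+M_\ell)$ tests and uses at most $M_\ell$ thresholds. So at most $T$ noise variables are used. Each exceeds $\tau/4$ in absolute value with probability at most $e^{-\tau/(8b)}=\delta/(4T)$. Hence (a) fails with probability at most $\delta/4$.

**Privacy of one block.** Fix $j$. Condition on everything except block $j$ and the noise of levels $j-1$ and $j$. Replacing one sample changes a test statistic by at most $2/m$. By Lemma 12(a), block $j$ is accessed through at most $M_{j-1}+M_j$ interleaved mechanisms, each $(4/(mb),0)$-private.

Put $\xi=2^{-j}/72$. By (1), for large $C_1$,
$$\chi:=\frac4{mb}\sqrt{M_{j-1}+M_j}\le\frac{\xi}{4\sqrt\lambda}.$$
Then $\chi\sqrt{2\lambda}+2\chi^2\le\xi$, so Lemma 12(b) shows that the test outcomes are jointly $(\xi,e^{-\lambda})$-private. For fixed $P$, the witnesses are functions of these outcomes and inherit this guarantee.

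**Condition (b).** Lemma 9 gives $Pe^{|f|-\kappa-\Lambda(f)}\le e^{-\lambda}$ for every bounded $f$. Since $x_+\le e^x$ and $\kappa+\Lambda(f)\ge1$, every witness satisfies
$$P(|w|>1)\le e^{-\lambda},\qquad P\big[(|w|-1)_+\big]\le e^{-\lambda}.\tag{2}$$

Let $z_i$ be a sample of block $j$. Let $w'$ be the corresponding witness when $z_i$ is replaced by an independent copy. Then $w'$ is independent of $z_i$, so privacy and (2) give
$$\Pr(|w(z_i)|>1)\le e^{\xi}\Pr(|w'(z_i)|>1)+e^{-\lambda}\le3e^{-\lambda}.$$

We have $\log(mL/(\delta\xi))=O(\lambda_0+\log C_2)$. For large $C_2$, it follows that
$$e^{-\lambda}<\xi/4,\qquad (3m+1/\xi)e^{-\lambda}\le\delta/(12L).$$
Also $m\ge C_1\lambda/\tau^2\ge\lambda/\xi^2$ for large $C_1$, so Lemma 12(c) applies to $\operatorname{clip}(w)$.

Except with probability $\delta/(12L)$, therefore, $w$ equals $\operatorname{clip}(w)$ on the whole block and $|(S_j-P)\operatorname{clip}(w)|\le36\xi$. In that case (2) gives
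$$|S_jw-Pw|\le36\xi+e^{-\lambda}\le2^{-j}.$$
A union bound over three witnesses and $L$ blocks shows that (b) fails with probability at most $\delta/4$.

Finally, $\sqrt{\kappa\lambda}=O(\sqrt{\kappa_0}\lambda_0)$ and $\log(4T/\delta)=O(\Gamma)$. Thus $n=Lm$ has the stated order. ∎

## C Proof of Theorem 4

Draw a pool $(x_i,y_i)_{i\le N}$ from $P$, with the labels hidden. On $[N]\times\mathcal Y$, let $P'$ be uniform on the pairs $(i,y_i)$, and let $Q'$ be uniform on all pairs. Then $dP'/dQ'\le|\mathcal Y|$. Reading the label of a uniformly random index produces a sample from $P'$.

Run TeleMW on this domain with parameters $(\epsilon/3,\delta/3)$ and queries $q'_t(i,y)=q_t(x_i,y)$. We release a sparse approximation of each answer, so that the pool itself is not overfitted.

Let $\rho=\sum_\ell\rho_\ell<4$. By Lemma 8,
$$\mu q'_t=\mathbb E[\rho s\,q_t(x_i,y)],\qquad (s,i,y)\sim\sum_\ell(\rho_\ell/\rho)\,p_{f_\ell}.$$
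The released answer $a_t$ is the average of $r$ independent draws of $\rho s\,q_t(x_i,y)$. We bound three errors.

**Sparsification.** By Lemma 11, some $r=O(\log(k/\delta)/\epsilon^2)$ ensures that $\|a_t-\mu q'_t\|\le\epsilon/3$ for all $t$, except with probability $\delta/3$.

**Estimation on the pool.** Condition on the pool. The analyst and the sparsifier together form an analyst who sees the $f_\ell$. By Theorem 3(i), except with probability $\delta/3$, the run finishes and $\|\mu q'_t-P'q'_t\|\le\epsilon/3$ for all $t$.

**Generalization of the pool.** Fix the original analyst's seed. The query $q_t$ is determined by the list of the $(t-1)r$ earlier triples $(s,i,y)$ and by the features at the listed indices. Over all $t$, there are at most $k(2N|\mathcal Y|)^{kr}$ lists.

For a fixed list, the resulting query is independent of the unlisted examples. The listed examples contribute at most $2kr/N$ to its deviation. Apply Lemma 11 to the unlisted examples and take a union bound over the lists. Except with probability $\delta/3$, for all $t$,
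$$\|P'q'_t-Pq_t\|\le\frac{2kr}N+\frac{1+\sqrt{2J}}{\sqrt N},\qquad J=kr\log(2N|\mathcal Y|)+\log\frac{3k}\delta.$$
This is at most $\epsilon/3$ for some $N=\tilde O(kr/\epsilon^2)=\tilde O(k/\epsilon^4)$.

Adding the three errors proves accuracy. Every integral is a sum of at most $N|\mathcal Y|$ terms, and there are at most $2(LK+M)$ tests. So the running time is polynomial. ∎

## D Proofs of Corollaries 6 and 7

**Corollary 6(i) and (ii).** At the current point $\theta$, submit the query $g(\theta,\cdot)/G$ to a mechanism with accuracy $\epsilon/(4G)$. After rescaling, the answer $a$ satisfies $\|a-\nabla F(\theta)\|\le\epsilon/4$.

If $\|a\|\le3\epsilon/4$, output $\theta$, which is then $\epsilon$-stationary. Otherwise $\|a-\nabla F(\theta)\|\le\|a\|/3$, and we move to $\theta-a/\beta$. Smoothness gives
$$F(\theta-a/\beta)-F(\theta)\le-\frac{\langle\nabla F(\theta),a\rangle}\beta+\frac{\|a\|^2}{2\beta}\le-\frac{\|a\|^2}{6\beta}\le-\frac{3\epsilon^2}{32\beta}.$$
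So the method stops within $k=\lfloor11\beta\Delta/\epsilon^2\rfloor+1$ queries. Theorem 4 gives (i), and Theorem 3(ii) gives (ii).

**Corollary 6(iii).** We use the standard two-point argument. Take $d=1$, a single feature value, and labels $y\in\{\pm1\}$ with mean $\pm c$, where $c=4\epsilon/G\le1/2$. Let $\theta_0=0$ and
$$g(\theta,y)=\frac G2\big(y+\operatorname{clip}(2\beta\theta/G)\big).$$
Then $F'(\theta)=\pm2\epsilon+(G/2)\operatorname{clip}(2\beta\theta/G)$. Both risks satisfy Assumption 5, with initial gap $2\epsilon^2/\beta\le\Delta$.

Their sets of $\epsilon$-stationary points are disjoint. Success with probability $2/3$ therefore requires total variation at least $1/3$ between the two laws of the $n$ labels. The KL divergence per label is
$$c\log\frac{1+c}{1-c}\le4c^2=64\epsilon^2/G^2.$$
Pinsker's inequality gives $64n\epsilon^2/G^2\ge2/9$, as claimed. ∎

**Corollary 7.** Label each trajectory with a Bernoulli variable $y$ whose mean is its observed return. The expected return of $\pi_\theta$ is $\mathbb E[y\,\omega_\theta(x)]$. Its negative satisfies Assumption 5 with $g=-y\nabla_\theta\omega_\theta(x)$ and $\Delta=1$. Part (i) follows from Corollary 6(i). Part (ii) follows from Corollary 6(ii) with $W=2(|\mathcal S||\mathcal A|)^H$. ∎

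## E Useful technical lemmas

**Lemma 8.** Let $f,h$ be bounded. Let $p_f$ be the distribution of $(s,z)\in\{\pm1\}\times\mathcal Z$ proportional to $e^{sf(z)}Q(dz)$. Then $\nu_fh=\mathbb E_{p_f}[sh(z)]$, the measure $|\nu_f|$ has mass at most one, and
$$\Lambda(f+h)\le\Lambda(f)+\nu_fh+\|h\|_\infty^2/2.$$

*Proof.* Summing over $s$ gives the identity, and $|\sinh|\le\cosh$ gives the mass bound. Likewise, $\Lambda(f+h)-\Lambda(f)=\log\mathbb E_{p_f}e^{sh(z)}$. Hoeffding's lemma completes the proof. ∎

**Lemma 9.** Under Assumption 2, every bounded $f$ satisfies $Pe^{|f|}\le e^{\kappa_0+\Lambda(f)}$. For $\kappa\ge\kappa_0$, the function $\bar f=f/(\kappa+\Lambda(f))$ satisfies $Pe^{|\bar f|}\le e$ and $|P\bar f|\le1$.

*Proof.* We have $Pe^{|f|}\le2W\,Q(\cosh f)$, which gives the first bound. Since $\kappa+\Lambda(f)\ge1$, Jensen's inequality gives $Pe^{|\bar f|}\le(Pe^{|f|})^{1/(\kappa+\Lambda(f))}\le e$. A second application gives $P|\bar f|\le1$. ∎

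**Lemma 10.** Let $w$ be a fixed function with $Pe^{|w|}\le e$, and let $S$ be the empirical measure of $m$ independent samples from $P$. For $0<x\le1$,
$$\Pr(|Sw-Pw|>x)\le2e^{-mx^2/8}.$$

*Proof.* For $|\eta|\le1$, the power series gives $e^{\eta w}\le1+\eta w+\eta^2(e^{|w|}-1)$. Hence $Pe^{\eta(w-Pw)}\le e^{2\eta^2}$. Apply Chernoff's bound with $\eta=\pm x/4$. ∎

**Lemma 11.** With probability at least $1-e^{-J}$, the average of $r$ i.i.d. vectors of norm at most $c$ is within $c(1+\sqrt{2J})/\sqrt r$ of its mean.

*Proof.* The expected distance is at most $c/\sqrt r$. Replacing one vector changes the distance by at most $2c/r$. Apply McDiarmid's inequality. ∎

A mechanism is $(\xi,\delta')$-*private* if $\Pr(E)\le e^\xi\Pr'(E)+\delta'$ for every event $E$ of its transcript, where the two probabilities refer to datasets that differ in one sample. The following published results are used only in Appendix B.

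**Lemma 12.**

(a) *AboveThreshold* [19]. Suppose that each of a sequence of adaptively chosen statistics changes by at most $\Delta_0$ when one sample is replaced. Add fresh $\mathrm{Lap}(2b)$ noise to each, compare it with one threshold perturbed by $\mathrm{Lap}(b)$, and stop at the first exceedance. The outcomes are $(2\Delta_0/b,0)$-private.

(b) *Concurrent composition* [20], with the advanced composition bound of [19]. Any interleaving of $r$ independent $(\xi_0,0)$-private interactive mechanisms with finite transcripts and $\xi_0\le1$ is $(\xi_0\sqrt{2r\log(1/\delta')}+2r\xi_0^2,\ \delta')$-private.

(c) *Generalization* [7]. Let $\xi<1/3$, $\delta'<\xi/4$ and $m\ge\xi^{-2}\log(4\xi/\delta')$. Suppose that a $(\xi,\delta')$-private algorithm receives $m$ independent samples from $P$, with empirical measure $S$, and outputs $w:\mathcal Z\to[-1,1]$. Then $\Pr(|Sw-Pw|\ge36\xi)\le\delta'/\xi$.
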